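# Opacity of Integer-Reset Timed Automata Against Digital Clocks: A Decidability Boundary at Three Ticks per Time Unit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the decidability of opacity in timed automata (TA) depends on the rate of the intruder's digital clock. Deng, Qiu and Yang proved opacity decidable for TA with integer resets (IRTA) under exact observation, and for all TA when timestamps are rounded to integers with an unknown threshold. We keep the unknown threshold and let the clock tick $\alpha$ times per time unit, for a fixed real $\alpha>0$. For IRTA, we prove that opacity is decidable if and only if $\alpha$ is rational or $\alpha\ge 3$. We also determine the rates at which opacity of an IRTA always implies its opacity at every rate: they are $2,\frac52,\frac83,\frac{11}4,\dots$ and all $\alpha\ge3$. For general TA, opacity is decidable if and only if $\alpha$ is rational. Both undecidability results hold with one clock and no unobservable events. In contrast, if the threshold is known to be zero, opacity of IRTA is decidable at every computable irrational rate.

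## I. Introduction

A discrete event system is opaque if no observation allows an intruder to be certain that a secret behavior has occurred [1]. In real-time systems, usually modeled by timed automata (TA) [2], observations also carry timestamps. Cassez [3] showed that exact timestamps make opacity undecidable. Later work has regained decidability by restricting either the system or the intruder.

On the system side, positive results are known for real-time automata [4], for discrete-time semantics [5], [6], and for one-clock TA without silent transitions [6]. Deng, Qiu and Yang [7] added the timed automata with integer resets (IRTA) of Suman *et al.* [8] to this list.

On the intruder side, André *et al.* bounded the number of observations [6], and recently studied control against intruders who read a buffer once per time unit [9]. Deng *et al.* [7] introduced current-location timed opacity against intruders with discrete-time precision (CLTO-IDTP) and proved it decidable for all TA. Their intruder rounds timestamps to integers with an unknown threshold, as in digitization [10], [11].

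The model of [7] leaves the phase of the intruder's clock free, but makes its period exactly the time unit of the system. An independent device need not have this period. We therefore ask: *for which clock rates does opacity remain decidable?* Let the clock tick $\alpha$ times per time unit. The rate is fixed and known to the intruder, and the threshold is unknown. Our answers are as follows.

1. For IRTA, opacity at any one rate in
$$U=\{3-1/q : q=1,2,\dots\}\cup[3,\infty)$$
implies opacity at all rates. No other rate has this property (Theorem 1).
2. For IRTA, opacity is decidable exactly when $\alpha$ is rational or $\alpha\ge3$ (Theorem 2 and Corollary 1). Thus it is decidable at rate $\sqrt{10}$ and undecidable at rate $\sqrt8$.
3. For IRTA, opacity at almost every rate of a fixed interval $(\alpha_1,\alpha_2)$ is decidable exactly when $\alpha_2\ge3$ (Corollary 2). In particular, it is undecidable for arbitrarily small intervals around the rate $1$ used in [7].
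4. For general TA, opacity is decidable exactly when $\alpha$ is rational (Theorem 3).

The negative results need only one clock and no unobservable events, so they concern systems whose opacity under *exact* observation is decidable. For IRTA, the unknown threshold is essential: fixing it at zero restores decidability at all computable irrational rates (Theorem 4).

Two further works are closely related. Altisen, Cassez and Tripakis [12] studied diagnosis with digital clocks that are themselves TA, and we use their product idea for rational rates. Miller [13] proved reachability undecidable for TA with irrational constants. Here all guards have integer constants, and the irrational clock never influences the system. Our reduction follows the pattern of [2], in which one automaton accepts all flawed encodings, and adapts the two-head comparison argument of [14]. Its new ingredient is the use of the unknown threshold to scan the positions of a word in a second order.

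Section II fixes the model. Section III treats the decidable rates, Section IV proves undecidability at the remaining ones, and Section V concludes.

## II. Preliminaries

We write $[m:n]=\{m,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$. A *timed word* is a finite sequence $(\sigma_1,t_1)\cdots(\sigma_N,t_N)$ with $0\le t_1\le\dots\le t_N$.

A TA $\mathcal A$ has finite sets of events, locations, initial locations, clocks and transitions, with the usual semantics [2], [7]. A transition carries an event, a guard and a set of clocks to reset. Guards are conjunctions of constraints $x\bowtie k$, where $x$ is a clock, $k\in\mathbb N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. The TA is an *IRTA* if the guard of every resetting transition contains an equality $x=k$.

An opacity instance also specifies the observable events, a set $L_s$ of secret locations and a set $L_{ns}$ of non-secret locations. Let $K_s$ and $K_{ns}$ be the sets of timed words of runs from an initial location to $L_s$ and to $L_{ns}$, respectively, with unobservable events erased.

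**Definition 1.** For a *rate* $\alpha>0$ and a *threshold* $\lambda\in[0,1)$, the *reading* of a time $t\geq 0$ is
$$\rho_{\alpha,\lambda}(t)=\lceil \alpha t-\lambda\rceil .$$
The reading of a timed word is obtained by applying $\rho_{\alpha,\lambda}$ to every timestamp. Put
$$S_\alpha(K)=\{\rho_{\alpha,\lambda}(\omega):\omega\in K,\ \lambda\in[0,1)\}.$$
The TA is *opaque at rate $\alpha$* if $S_\alpha(K_s)\subseteq S_\alpha(K_{ns})$. Otherwise it *leaks* at rate $\alpha$. For a fixed set $I$ of rates, the *$I$-opacity problem* asks whether a given TA is opaque at every rate in $I$.

**Remark 1.** Opacity at rate $1$ is the inclusion form of CLTO-IDTP, which is the form verified in [7]. That paper also states a word-by-word form, in which each secret word must have the same set of readings as some non-secret word. The two forms differ, for example when $K_s=\{(a,t):0<t<1\}$ and $K_{ns}=\{(a,0),(a,1)\}$. We use only the inclusion form.

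For an integer $m\geq1$, let $m\mathcal A$ be $\mathcal A$ with all constants multiplied by $m$. This multiplies all timestamps by $m$ and preserves the IRTA property. Hence
$$m\mathcal A\text{ is opaque at rate }\alpha\iff \mathcal A\text{ is opaque at rate }m\alpha. \tag{1}$$

**Lemma 1.** Fix a rate $\alpha$, and let $k\in\mathbb N$.

(a) A time $t$ has reading $k$ under some threshold if and only if $|\alpha t-k|<1$. The time $k/\alpha$ has reading $k$ under every threshold.

(b) Suppose that $t$ has reading $k$ under some threshold, and that $m$ has reading $k$ under none. If $t>m$, then $k\ge\alpha m+1$. If $t<m$, then $k\le\alpha m-1$.

(c) Let $o$ be a timed word with integer timestamps. Suppose that some of its positions are assigned non-decreasing times whose readings under $\lambda$ agree with $o$. Then the assignment extends to a timed word with reading $o$ under $\lambda$.

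*Proof.* The reading of $t$ is $k$ exactly when $k-1+\lambda<\alpha t\le k+\lambda$. This gives (a). In (b) we have $|k-\alpha m|\ge1$. Moreover, $t>m$ gives $k>\alpha m-1$, and $t<m$ gives $k<\alpha m+1$.

For (c), consider the positions of $o$ with one timestamp $k$. If none is assigned, give them all the time $k/\alpha$. Otherwise, each unassigned one copies the last assigned one before it, or the first assigned one if none precedes it. Positions with different values of $k$ are correctly ordered because readings are monotone. ∎

The sets $\{m\}$ and $(m,m+1)$, for $m\in\mathbb N$, are called *slots*. We recall a basic property of IRTA from [8].

**Lemma 2.** For an IRTA, membership of a timed word in $K_s$, and in $K_{ns}$, depends only on its events and the slots of its timestamps.

*Proof.* By induction along a run, all resets occur at integer times. Every atomic guard therefore compares the current time with an integer. It stays true when events move within their slots and keep their order. Unobservable events can follow the observable events of their slot by the copying rule of Lemma 1(c). ∎

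## III. Rates with Decidable Timed Opacity

This section first handles rational rates. It then shows that, for IRTA, every rate $\alpha\geq3$ can be replaced by the rate $2$.

### A. Verification at Rational Rates

The following procedure is a routine extension of [7], using a product with a digital clock as in [12].

**Algorithm 1.** *Input:* a TA $\mathcal A$ and a rate $p/q$.

1. Add to $p\mathcal A$ a clock $z$, an event $\checkmark$, and a flag recording whether $\checkmark$ has occurred.
2. Allow the first $\checkmark$ when $z<q$ and each later one when $z=q$. Each resets $z$. Once the flag is set, add $0<z\le q$ to all original guards.
3. Using the region automaton [2], compute the untimed languages of runs that end in $L_s$, and in $L_{ns}$, with the flag set.
4. In both languages, erase the unobservable events and then the trailing $\checkmark$'s. Answer "opaque" if and only if the first language is contained in the second.

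**Proposition 1.** Algorithm 1 decides opacity at rate $p/q$.

*Proof.* By (1), it suffices to consider $p\mathcal A$ at rate $1/q$. In a run from step 3, the $\checkmark$'s occur at times $\lambda q,(1+\lambda)q,\dots$ for some $\lambda\in[0,1)$. An event preceded by exactly $k$ of them has reading $k$. Conversely, every run of $p\mathcal A$ and every $\lambda$ arise in this way, by placing each $\checkmark$ after the events simultaneous with it. Step 4 thus compares two regular languages that represent the readings $(\sigma_1,k_1)\cdots(\sigma_N,k_N)$ by the words $\checkmark^{k_1}\sigma_1\checkmark^{k_2-k_1}\sigma_2\cdots\sigma_N$. ∎

### B. Rates That Determine Opacity of IRTA at All Rates

Call the slot $(m,m+1)$ *resolved* at rate $\alpha$ if some integer $k_m$ satisfies
$$\alpha m+1\le k_m\le\alpha(m+1)-1 .$$
By Lemma 1(a), the reading $k_m$ then certifies that an event occurred in this slot, whatever the threshold.

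**Lemma 3.** All open slots are resolved at rate $\alpha$ if and only if $\alpha\in U$. For $T\in\mathbb N$, the open slots with $m\le T$ are resolved whenever $\alpha\ge3-1/(T+1)$.

*Proof.* The slot $(m,m+1)$ is resolved exactly when $\lceil\alpha m\rceil-\alpha m\le\alpha-2$. The supremum of the left side over $m$ is $1$ for irrational $\alpha$, and $1-1/q$ for $\alpha=p/q$ in lowest terms. So all open slots are resolved if $\alpha\ge3$. For $\alpha<3$, they are all resolved exactly when $\alpha=p/q$ with $p=3q-1$. Finally, if $3-1/(T+1)\le\alpha\le3$ and $m\le T$, take $k_m=3m+1$. ∎

Let $\overline K$ be the closure of $K$, that is, the set of limits of words of $K$ with a common event sequence. The interaction of closure with digitization at rate $1$ is studied in [11].

**Theorem 1.** For an IRTA, the following are equivalent:

1. it is opaque at every rate;
2. $K_s\subseteq\overline{K_{ns}}$;
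3. it is opaque at some rate in $U$;
4. it is opaque at every rate of some set $I$ with $\sup I\ge3$.

For each $\alpha\notin U$, some IRTA is opaque at rate $\alpha$ and fails these conditions.

*Proof.* Condition 1 clearly implies 3 and 4.

Assume 2, and fix $\alpha$, $\lambda$ and a word $\omega\in K_s$ with timestamps $t_i$. A sufficiently small increase of $\lambda$ preserves the reading of $\omega$ and makes every $\alpha t_i-\lambda$ a non-integer. All words close enough to $\omega$ then have the same reading, and one of them lies in $K_{ns}$. This proves 1.

Now assume that 2 fails. Take $\omega\in K_s\setminus\overline{K_{ns}}$, with all timestamps at most $T\in\mathbb N$. We show that the IRTA leaks at every rate $\alpha$ that resolves the open slots with $m\le T$. By Lemma 3, this refutes 3 and 4. Note that such a rate satisfies $\alpha\ge2$.

Move every timestamp of $\omega$ in an open slot $(m,m+1)$ to $k_m/\alpha$. By Lemma 2, the resulting word $\tilde\omega$ is in $K_s$. Suppose that some $\omega'\in K_{ns}$, with timestamps $t_i'$, has a reading in common with $\tilde\omega$. Lemma 1(a) gives two facts:

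- if $t_i\in(m,m+1)$, then $t_i'\in(m,m+1)$;
- if $t_i=m$, then $|t_i'-m|<2/\alpha\le1$.

For $0<\eta\le1$, the time $(1-\eta)t_i+\eta t_i'$ therefore lies in the slot of $t_i'$. By Lemma 2, these times define a word of $K_{ns}$. Letting $\eta\to0$ gives $\omega\in\overline{K_{ns}}$, a contradiction.

Finally, let $\alpha\notin U$, and choose an unresolved slot $(m,m+1)$. Take
$$K_s=\{(a,t):m<t<m+1\},\qquad K_{ns}=\{(a,m),(a,m+1)\}.$$
An automaton without resets realizes these sets, and condition 2 fails. By Lemma 1(b), a reading in $S_\alpha(K_s)\setminus S_\alpha(K_{ns})$ would resolve the slot. Hence the automaton is opaque at rate $\alpha$. ∎

One execution of Algorithm 1 at rate $2$ thus decides opacity of an IRTA at every real rate $\alpha\ge3$.

## IV. Timed Opacity Against Intruders with Irrational Rates

For an irrational rate $\alpha$, write $f(n)=\lfloor\alpha n\rfloor$ and $\theta_n=\alpha n-f(n)$. The numbers $\theta_1,\theta_2,\dots$ are distinct and lie in $(0,1)$. For $n\ge1$,
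$$\rho_{\alpha,\mu}(n)=\begin{cases}f(n)&\text{if }\theta_n\le\mu,\\ f(n)+1&\text{if }\theta_n>\mu.\end{cases}\tag{2}$$

Suppose that two events have readings $f(n)$ and $f(n)+1$. Under a given threshold $\mu$, exactly one of them can have occurred at time $n$. This defines a bit that flips when $\mu$ reaches $\theta_n$. With many such pairs, increasing $\mu$ flips the bits one at a time.

We first show that such sequences of flips encode an undecidable problem. We then show how a TA can force the required pairs of readings. For IRTA, this second step is where $\alpha<3$ is needed.

### A. An Undecidable Marking Problem

**Definition 2.** Let $\Gamma$ be a finite alphabet, and let $R\subseteq(\Gamma\times\{0,1\})^+$ be regular. Positions carrying the bit $1$ are *marked*. A *solution* of $R$ is a word $\gamma_1\cdots\gamma_N$ with a linear order on its positions such that, for every $j\in[0:N]$, marking exactly the first $j$ positions in that order gives a word of $R$.

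**Lemma 4.** It is undecidable whether a given $R$ has a solution.

*Proof.* We reduce from Post's correspondence problem [15]. Given morphisms $g,h:A^*\to B^*$, with $A$ and $B$ disjoint, it asks whether $g(w)=h(w)$ for some $w\in A^+$.

Let $\Gamma=A\cup B\cup\bar A\cup\bar B$, where bars denote fresh copies. For a marked word and $X\in\{A,B\}$, let $w_X$ and $w_X'$ be its subsequences over $X$ and $\bar X$. Let $p_X$ and $p_X'$ be their numbers of marked positions. The language $R$ requires the underlying word to lie in
$$\{i\,g(i):i\in A\}^+\ \{\bar i\,\overline{h(i)}:i\in A\}^+ .$$
For both choices of $X$, it also imposes the following regular conditions.

1. The marked positions form a prefix of $w_X$ and a prefix of $w_X'$.
2. The difference $p_X-p_X'$ is $0$ or $1$ modulo $3$. It is $0$ modulo $3$ if all positions are marked.
3. If $p_X$ and $p_X'$ are positive and congruent modulo $3$, then the last marked letters of $w_X$ and $w_X'$ agree up to the bar.

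Along a solution, $p_X-p_X'$ starts at $0$, changes by at most one per step, and never equals $-1$ or $2$. It therefore stays in $\{0,1\}$ and ends at $0$. When $p_X'$ increases to $j$, we must have $p_X=j$, so the $j$th letters of $w_X$ and $w_X'$ agree. Thus $w_X'=\overline{w_X}$ for both $X$, and $g(w_A)=h(w_A)$.

Conversely, suppose that $g(w)=h(w)$, and use the index sequence $w$ in both halves. Mark the positions of $w_A$ and $w_A'$ alternately from left to right, starting with $w_A$. Then do the same for $B$. This is a solution. ∎

### B. Reduction to Opacity

**Definition 3.** A *probe* consists of integers $r\ge0$ and $e\ge1$ and a finite set of *faults*. A *group* is a timed word
$$(a,s)(b_0,t_0)\cdots(b_r,t_r).$$
For an integer $n\ge1$, the group is a *block at $n$* if $s=n$ and $n+je<t_j<n+je+1$ for all $j$. A fault is a condition on a group and $n$, of one of three forms:

- (F0) $s=t_0=n$;
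- (F1) $t_j=n+m$, for fixed $j$ and $m\in\mathbb N$;
- (F2) $t_j-t_{j-1}\le e$, for fixed $j\ge1$.

Every probe contains (F0). A reading $(k,k_0,\dots,k_r)$ of a group is *clean at $n$* if no group with a fault at $n$ has this reading under any threshold.

**Definition 4.** Let $\alpha$ be irrational.

- A probe is *sound* at $\alpha$ if, for every $n\ge1$, every reading of a block at $n$ that is clean at $n$ satisfies $(k,k_0)=(f(n),f(n)+1)$.
- It is *usable* at $\alpha$ if there is a nonempty open interval $W\subseteq(0,1)$ with the following property. Whenever $\theta_n\in W$ and $\theta_n\le\lambda<1$, some block at $n$ has a reading under $\lambda$ that is clean at $n$.

To prove soundness, it suffices to show that $k_0\le f(n)+1$. Indeed, $f(n)\le k\le k_0$. If $k=k_0$, then moving $b_0$ to time $n$ preserves the reading and creates (F0).

**Proposition 2.** Let $I$ be a set of irrational rates. Suppose that a probe is sound at every rate in $I$ and usable at some $\alpha^*\in I$. Then $I$-opacity is undecidable for one-clock TA with all events observable. If the probe has no fault (F2), these TA can be taken to be IRTA.

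*Proof.* Put $\ell=re+1$. At the rate $\alpha^*$, let $G$ be the set of positive multiples $n$ of $\ell$ with $\theta_n\in W$. An orbit of an irrational rotation visits every nonempty open interval infinitely often, with bounded gaps. So some integer $D$ bounds $\min G$ and all gaps of $G$. Also, for every tail of $G$, the values $\theta_n$ are dense in $W$.

We construct a TA from an instance $R$ of the marking problem. The probe and $D$ do not depend on $R$, so the construction is computable even if $\alpha^*$ is not.

*Construction.* The events are $b_0,\dots,b_r$ and $a_{\gamma,d}$, where $\gamma\in\Gamma\cup\{\#\}$ and $d\in[\ell:D]$. The fresh label $\#$ is used for padding. All words of $K_s$ and $K_{ns}$ have an event sequence of the form
$$\prod_{i=1}^N a_{\gamma_i,d_i}\,b_0\cdots b_r,\qquad N\ge1.$$
Each factor is a group, with $a_{\gamma_i,d_i}$ in the role of $a$. Its *anchor* is $n_i=d_1+\dots+d_i$, and we put $n_0=0$. Anchors depend only on the event sequence. Group $i$ is *pinned with bit $1$* if its first event occurs at time $n_i$, and *pinned with bit $0$* if its event $b_0$ does.

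The set $K_s$ consists of the words in which each group $i$ is a block at $n_i$. The set $K_{ns}$ consists of the words satisfying (N1) or (N2).

- (N1) For some $i$, groups $1,\dots,i-1$ are pinned and group $i$ has a fault at $n_i$.
- (N2) The groups are pinned with some bits $z_1,\dots,z_N$ such that $(\gamma_1,z_1)\cdots(\gamma_N,z_N)$, with the $\#$-positions deleted, is not in $R$.

One clock $x$ suffices, with the current $d_i$ stored in the location. To check that a group is pinned, test $x=d_i$ and reset $x$ on the chosen event. To check a block, do this on the first event and test $je<x<je+1$ on $b_j$.

In (N1), the clock was last reset at time $n_{i-1}$. So (F0) and (F1) are checked by guards $x=d_i$ and $x=d_i+m$. Fault (F2) is checked by a reset on $b_{j-1}$ and the guard $x\le e$ on $b_j$. The remaining requirements are finite-state.

Take the disjoint union of these automata, with their accepting locations forming $L_s$ and $L_{ns}$. All events are observable, and only (F2) needs a reset without an equality guard.

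*A leak gives a solution.* Let $\alpha\in I$ and $o\in S_\alpha(K_s)\setminus S_\alpha(K_{ns})$. We claim that each group of $o$ is clean at its anchor.

Otherwise, let $i$ be the first exception. Choose a group with a fault at $n_i$ that has this reading under some threshold $\mu$. For $j<i$, soundness and (2) show that $\rho_{\alpha,\mu}(n_j)$ is the reading of one of the first two events of group $j$. Assign the time $n_j$ to that event.

In group $i$, use the times of the chosen faulty group, with each $t$ replaced by $\max(t,n_{i-1})$. This replacement preserves each kind of fault. It also preserves the readings, because for $i>1$ the reading of $n_{i-1}$ occurs earlier in $o$. The assigned times are now non-decreasing. By Lemma 1(c), they extend to a word satisfying (N1) with reading $o$. This contradiction proves the claim.

Now let $\mu\in[0,1)$ be arbitrary. By soundness, (2) and Lemma 1(c), some word with reading $o$ has each group $i$ pinned, with bit $1$ if $\theta_{n_i}\le\mu$ and bit $0$ otherwise. This word fails (N2), so the corresponding marked word belongs to $R$. Order the positions with $\gamma_i\ne\#$ by the distinct numbers $\theta_{n_i}\in(0,1)$. Every initial segment of this order is marked for some $\mu$. Hence $R$ has a solution.

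*A solution gives a leak.* Work at the rate $\alpha^*$, and take a solution of length $M$. By density, choose $m_1<\dots<m_M$ in $G$ such that the numbers $\theta_{m_j}$ are ordered as the solution prescribes. Use all elements of $G$ up to $m_M$ as anchors. Label $m_j$ with the $j$th letter of the solution, and all other anchors with $\#$.

Let $\lambda$ be the largest value of $\theta_n$ over these anchors. By usability, each anchor has a block with a clean reading under $\lambda$. A block at $n$ lies within $[n,n+\ell)$, so these blocks concatenate to a word of $K_s$. Let $o$ be its reading under $\lambda$.

Consider any word with reading $o$ under any threshold $\mu$. Cleanness excludes (N1). If its groups are pinned, then soundness and (2) force the bit of group $i$ to be $1$ exactly when $\theta_{n_i}\le\mu$. After the padding is deleted, the marked positions form an initial segment of the solution order. This excludes (N2), so $o\notin S_{\alpha^*}(K_{ns})$.

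The TA is thus opaque throughout $I$ exactly when $R$ has no solution. Lemma 4 completes the proof. ∎

### C. A Complete Characterization for IRTA

Put $\tau_0=1$, and $\tau_q=3-1/q$ for $q\ge1$. For $q\ge0$, let $\Pi_q$ be the probe with $r=q$ and $e=1$ whose faults are (F0) and
$$t_j=n+j\quad(j\in[1:q]),\qquad t_j=n+j+1\quad(j\in[0:q]).$$

A clean reading forces the $q$ open slots following $(n,n+1)$ to be resolved. At an irrational rate below $\tau_{q+1}$, the slot $(n,n+1)$ cannot be resolved as well. This pushes the reading of $b_0$ next to that of $a$.

**Lemma 5.** The probe $\Pi_q$ is sound at every irrational $\alpha<\tau_{q+1}$, and usable at every irrational $\alpha\in(\tau_q,\tau_{q+1})$.

*Proof.* Take a clean reading of a block at $n$. For each fault $t_j=n+m$, Lemma 1(c) shows that $n+m$ has reading $k_j$ under no threshold. Lemma 1(b) then gives
$$k_j\ge f(n+j)+2\quad(j\in[1:q]),\qquad k_j\le f(n+j+1)-1\quad(j\in[0:q]).\tag{3}$$
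Suppose that $k_0\ge f(n)+2$. Then $f(n+j+1)-f(n+j)\ge3$ for all $j\in[0:q]$. Summing and using $\alpha<\tau_{q+1}$ yields
$$3(q+1)\le f(n+q+1)-f(n)<\alpha(q+1)+1<3(q+1).$$
This contradiction proves soundness.

For usability, put $k_0=f(n)+1$, and $k_j=f(n+j)+2$ for $j\in[1:q]$. We choose $W$ so that (3) holds whenever $\theta_n\in W$.

If $q=0$, take $W=(2-\alpha,1)$. Then $f(n+1)\ge f(n)+2$, which gives (3).

If $q\ge1$, put $\beta=3-\alpha\in(\frac1{q+1},\frac1q)$, and take the nonempty interval
$$W=\big((q+1)\beta-1,\ \beta\big)\subseteq(0,1).$$
For $j\in[1:q+1]$ we have $-1<\theta_n-j\beta<0$. Hence $f(n+j)=f(n)+3j-1$, which again gives (3).

In both cases, the times $s=n$ and $t_j=k_j/\alpha$ form a block at $n$. Its reading under any $\lambda\ge\theta_n$ is $(f(n),k_0,\dots,k_q)$. The first two entries differ, which excludes (F0). The other faults are excluded by (3) and Lemma 1(a). ∎

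**Theorem 2.** Let $I$ be a nonempty set of irrational rates. The $I$-opacity problem for IRTA is decidable if and only if $\sup I\ge3$. The undecidability holds with one clock and all events observable.

*Proof.* If $\sup I\ge3$, Theorem 1 reduces the problem to opacity at rate $2$, and Proposition 1 applies.

Suppose that $\sup I<3$. By (1), $2^jI$-opacity reduces to $I$-opacity for each $j\in\mathbb N$. We may therefore assume that $1<\sup I<3$. Choose $q$ with $\tau_q<\sup I\le\tau_{q+1}$. All rates in $I$ are irrational, so they are strictly below $\tau_{q+1}$, and one of them exceeds $\tau_q$. Apply Lemma 5 and Proposition 2 to $\Pi_q$, which has no fault (F2). ∎

**Corollary 1.** For each fixed real $\alpha>0$, opacity of IRTA at rate $\alpha$ is decidable if and only if $\alpha$ is rational or $\alpha\ge3$.

*Proof.* Combine Proposition 1 with Theorem 2 for $I=\{\alpha\}$. ∎

A designer may know the intruder's rate only up to a tolerance. The same boundary governs the question whether a randomly chosen rate leaks with probability zero.

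**Corollary 2.** Fix $0<\alpha_1<\alpha_2$. Opacity of IRTA at Lebesgue-almost every rate in $(\alpha_1,\alpha_2)$ is decidable if and only if $\alpha_2\ge3$.

*Proof.* We show that a leak at an irrational rate of the interval persists in a neighborhood of that rate. The problem then coincides with $I$-opacity for $I=(\alpha_1,\alpha_2)\setminus\mathbb Q$, and Theorem 2 applies.

Fix a reading $o$ whose entries are at most $H$. At rates $\alpha>\alpha_1$, words with this reading have timestamps below $(H+1)/\alpha_1$. So only finitely many slot sequences are relevant. For each of them, the requirements on the word and the threshold form a system of strict and weak linear inequalities in $\alpha$, $\lambda$ and $y_i=\alpha t_i$, with integer coefficients. Its projection onto $\alpha$ is empty or an interval with rational or infinite endpoints. By Lemma 2, membership of $o$ in $S_\alpha(K_s)$, and in $S_\alpha(K_{ns})$, is therefore locally constant at irrational $\alpha$. ∎

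**Example 1.** Take $\alpha=\sqrt2$ and the probe $\Pi_0$. The anchors $2,4,7$ admit the clean readings $(2,3)$, $(5,6)$, $(9,10)$. Their values $\theta_n$ are approximately $0.83$, $0.66$, $0.90$. As the threshold increases, this single observation can be pinned with the bits $000$, $010$, $110$ and $111$, in that order, and with no others.

### D. A Complete Characterization for General TA

Resets at non-integer times allow a probe to work above the rate $3$ as well.

**Theorem 3.** For each fixed real $\alpha>0$, opacity of TA at rate $\alpha$ is decidable if and only if $\alpha$ is rational. The undecidability holds with one clock and all events observable.

*Proof.* By Proposition 1 and Theorem 2, only irrational $\alpha>3$ remain. Put $r=\lfloor\alpha\rfloor-1$. By density, choose $e\ge1$ with $r(1-\theta_e)<\theta_1$. Define
$$c=f(e)+2,\qquad \delta=c-\alpha e=2-\theta_e,\qquad \alpha'=\alpha-r\delta .$$
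Then $\alpha'=1+\theta_1-r(1-\theta_e)\in(1,2)$. Use the probe whose faults are (F0), all faults (F2), and $t_r=n+re+1$.

Readings $k\le k'$ can arise from times $t\le t'\le t+e$ under a common threshold if and only if $k'-k<c$. Indeed, such times give $k'-k<\alpha e+1<c$. Conversely, use the threshold $0$ with $t=k/\alpha$ and $t'=\min(k'/\alpha,\,t+e)$.

By this observation and Lemma 1(b) and (c), a clean reading of a block at $n$ satisfies
$$k_j-k_{j-1}\ge c\quad(j\in[1:r]),\qquad k_r\le\alpha(n+re+1)-1.\tag{4}$$
Therefore $k_0\le\alpha n+\alpha'-1<\alpha n+1$. So $k_0\le f(n)+1$, and the probe is sound.

For usability, take $W=(2-\alpha',1)$ and $k_j=f(n)+1+jc$. If $\theta_n\in W$, then for all $j\in[0:r]$,
$$0<k_j-\alpha(n+je)=1-\theta_n+j\delta<\alpha-1 .$$
Hence $s=n$ and $t_j=k_j/\alpha$ form a block at $n$. Under any $\lambda\ge\theta_n$, its reading satisfies (4) and $k\ne k_0$, so it is clean. Proposition 2 now applies. ∎

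### E. Intruders with a Known Threshold

Finally, consider a clock that starts together with the system, so that the threshold is known to be $0$.

An infinite word is *effectively almost periodic* if it is computable and, for each finite word $w$, one can compute $b$ such that $w$ either does not occur beyond position $b$ or occurs in every factor of length $b$. Semënov's theorem [16], [17, Theorem 3.1] states that acceptance of such a word by a given deterministic Muller automaton is decidable. In particular, one can decide whether it has a prefix in a given regular language.

**Theorem 4.** For every computable irrational $\alpha>0$, it is decidable whether a given IRTA satisfies $\rho_{\alpha,0}(K_s)\subseteq\rho_{\alpha,0}(K_{ns})$.

*Proof.* Only the time $0$ has reading $0$. For $k\ge1$, the times with reading $k$ form the interval $((k-1)/\alpha,k/\alpha]$. This interval contains
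$$v_k=\lfloor k/\alpha\rfloor-\lfloor(k-1)/\alpha\rfloor$$
integers, all in its interior. It thus meets $2v_k+1$ consecutive slots, and its last slot is the first slot of the next interval.

Encode a reading as $w_0v_1w_1\cdots v_Hw_H$, where $w_k$ lists the events with reading $k$ and $H$ is any bound on the entries. The $v_k$ take only two values, which we treat as letters.

A finite automaton can simulate the IRTA slot by slot. It stores the location, whether the current slot is a point, and the integer parts of the clocks, capped above the largest constant. It reads $w_0$ in the slot $\{0\}$ and moves to $(0,1)$. After each letter $v_k$, it advances by exactly $2v_k$ slots while reading $w_k$. It takes unobservable transitions silently, and may continue silently for any number of slots after the input ends.

By Lemma 2, this gives regular languages $N_s$ and $N_{ns}$ that contain a code exactly when its reading lies in $\rho_{\alpha,0}(K_s)$ and $\rho_{\alpha,0}(K_{ns})$, respectively. Erase all events from the words of $N_s\setminus N_{ns}$. The inclusion fails exactly when the resulting regular language contains a prefix of $v=v_1v_2\cdots$.

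The word $v$ is computable and Sturmian. It is therefore uniformly recurrent and has exactly $n+1$ factors of each length $n$ [18, Ch. 2]. We can thus list all its factors of any length, and find the required bounds $b$ by search. Hence $v$ is effectively almost periodic, and Semënov's theorem applies. ∎

## V. Conclusion

We have determined the clock rates at which opacity against a rounding intruder with an unknown threshold is decidable. For general TA, they are the rational rates. For IRTA, they are the rational rates and all rates of at least three ticks per time unit. A single check at rate $2$ decides whether an IRTA is opaque at all rates.

One natural case remains open: opacity of IRTA at *every* rate, including the rational ones, of a nondegenerate interval disjoint from $U$. At rational rates several of the numbers $\theta_n$ can coincide, so the bits need not flip one at a time and our reduction does not apply.
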